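# Nearly linear time likelihoods and nearly sufficient statistics for irregularly sited Matérn data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian inference; Gaussian processes; Independent blocks; Kullback–Leibler divergence; Low rank approximation; Summary statistics

## Abstract

Low rank and independent block approximations make Gaussian likelihoods cheap, but for dense spatial data their errors can grow faster than the sample size $n$. This paper shows that low rank updates computed on overlapping blocks, one spatial scale at a time, give the likelihood to any accuracy $\epsilon$. For the Matérn model with any fixed dimension and smoothness, with or without a nugget, a deterministic algorithm finds the log determinant and a sparsely factored inverse of the covariance matrix. Its cost in exact arithmetic is $n$ times a power of $\log\{n/(\lambda\epsilon)\}$, where $\lambda$ is a lower bound on the eigenvalues of the correlation matrix. Nothing else is assumed about the sites. Related bounds hold for parameters that vary by site and, given a one-dimensional quadrature rule, for all isotropic covariance functions valid in every dimension. When the range, smoothness and relative nugget are unknown but lie in a compact set, one computation of nearly linear cost reduces the data to polylogarithmically many statistics. For every proper prior, these determine the exact posterior to within $\epsilon$ in expected total variation.

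## 1. Introduction

Let $\boldsymbol Z\sim N(X\boldsymbol\beta,\Sigma)$ be observations of a spatial process at sites $x_1,\ldots,x_n\in\mathbb R^d$, with $X$ a known $n\times p$ matrix. Minus twice the loglikelihood is

$$
n\log(2\pi)+\log|\Sigma|+Q,\qquad Q=(\boldsymbol Z-X\boldsymbol\beta)'\Sigma^{-1}(\boldsymbol Z-X\boldsymbol\beta). \tag{1}
$$

For irregular sites, evaluating (1) by a Cholesky decomposition takes order $n^3$ operations, and the work must be repeated for each value of the covariance parameters.

Stein (2014) compared two inexpensive substitutes for $\Sigma$ by their Kullback–Leibler (KL) divergences from the truth. For a periodic analog of the Matérn model with a small nugget, the best low rank matrix plus a multiple of the identity has divergence of order $n\log n$. Independent blocks of a fixed size can do much better, but their divergence has the same order. Stein also noted that a low rank model with fixed basis functions needs to process the data only once, however many parameter values are tried. He closed with two problems. One is how to carry out Bayesian inference for such data without an accurate likelihood. The other is how to find a low dimensional summary of a large, irregularly sited dataset that retains most of its information about the covariance.

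Much subsequent work combines low rank and local approximations (Nychka et al., 2015; Katzfuss, 2017; Kaminetz and Webber, 2026). The strongest general guarantee we know is that of Schäfer et al. (2021), who show that a form of the Vecchia (1988) approximation attains KL divergence $\epsilon$ in $O\{n\log^{2d}(n/\epsilon)\}$ operations; see also Kang et al. (2024). Their theorem concerns Green's functions of elliptic operators of integer order with Dirichlet boundary conditions. Its constants depend on how evenly the sites fill the domain, and their treatment of a nugget is not covered by it. The restriction to integer order already excludes the exponential covariance function in the plane. Hierarchical matrix methods (Ambikasaran et al., 2016; Minden et al., 2017) apply more widely, but their costs are nearly linear only if certain ranks remain small. Angleitner et al. (2023) prove that accurate hierarchical approximations to the inverse exist when the kernel is a fundamental solution of a differential operator.

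This paper proves that the Matérn likelihood can be computed to arbitrary accuracy at nearly linear cost for any fixed dimension and smoothness and any nugget. The sites may be clustered, have holes, or lie on curves or surfaces. They affect the cost only through the logarithm of a lower bound on the eigenvalues of $\Sigma$. That logarithm is $O(\log n)$ whenever the relative nugget, or the smallest distance between sites relative to the range, is at least a power of $1/n$. We know of no earlier algorithm with such a guarantee. It leads to a solution of both of Stein's problems for the Matérn model with range, smoothness and relative nugget in a compact set. The results concern orders of growth: the powers of the logarithms are large, and no implementation is reported.

The method writes $\Sigma$ as a sum of squared exponential terms and adds them from the shortest range to the longest. Such decompositions are familiar in fast matrix multiplication (Beylkin and Monzón, 2010; Jiang and Greengard, 2025), and fine to coarse elimination is familiar for models on trees (Chou et al., 1994). The new ingredient is that the *inverse* of every partial sum is concentrated on distances comparable to its largest range, up to logarithms, wherever the sites are. Each update therefore involves few basis functions in any block, and blocks suffice to compute it.

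Section 2 establishes this decay and gives the algorithm. Section 3 applies it to Matérn and other covariance functions and to kriging. Section 4 constructs the summary statistics and bounds the error in the posterior. The main results are Propositions 2, 3 and 6. Section 5 discusses their scope, and the longer proofs are in the Appendix.

## 2. Theoretical results for sums of squared exponentials

Write $\|\cdot\|$ for the spectral norm and $A\preceq B$ if $B-A$ is positive semidefinite. Operations are counted in exact arithmetic, with elementary functions, the gamma function and integer parts at unit cost. Throughout, $0<\epsilon\le\frac12$, and $\lambda\in(0,1]$ is known.

Call a symmetric matrix $\Omega$ and a number $\ell$ an *$\epsilon$-accurate pair* for $\Sigma$ if

$$
\Big(1-\frac\epsilon n\Big)\Sigma^{-1}\preceq\Omega\preceq\Big(1+\frac\epsilon n\Big)\Sigma^{-1},\qquad \big|\ell-\log|\Sigma|\big|\le\epsilon. \tag{2}
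$$

Using such a pair changes (1) by at most $\epsilon(1+Q/n)$ for every dataset, and $Q/n$ has mean 1 under the model. Since $x-\log(1+x)\le x^2$ for $|x|\le\frac12$, the KL divergence of $N(0,\Omega^{-1})$ from $N(0,\Sigma)$ is at most $\epsilon^2/(2n)$.

Consider first matrices of the form

$$
\Sigma=D+\sum_{s=1}^S G_s,\qquad (G_s)_{ik}=w_{si}w_{sk}\exp\Big(-\frac{|x_i-x_k|^2}{2\rho_s^2}\Big), \tag{3}
$$

where $D$ is diagonal and nonnegative, the ranges $\rho_s$ are positive and the weights $w_{si}$ are arbitrary real numbers. Choose units so that $\Sigma_{ii}\le1$ for all $i$. Then $\sum_s|w_{si}w_{sk}|\le1$ and $\sum_s\operatorname{tr}G_s\le n$.

For a symmetric $n\times n$ matrix $A$ and $a\in\mathbb R^d$, let $A^{[a]}$ have entries $A_{ik}\cosh\{a'(x_i-x_k)\}$. If $\mu>0$, then

$$
A^{[a]}\succeq\mu I\ \text{ for all }|a|\le\alpha
\quad\Longrightarrow\quad
|(A^{-1})_{ik}|\le\mu^{-1}e^{-\alpha|x_i-x_k|}. \tag{4}
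$$

To see this, let $E=\operatorname{diag}(e^{a'x_i})$. The symmetric part of $EAE^{-1}$ is $A^{[a]}$, so $|EAE^{-1}v|\ge\mu|v|$ for all $v$. Hence every entry of $EA^{-1}E^{-1}$ is at most $1/\mu$ in absolute value. Taking $a$ of length $\alpha$ in the direction of $x_i-x_k$ gives (4). This conjugation argument goes back to Combes and Thomas (1973).

The hypothesis of (4) can be checked term by term without reference to the sites. If $\xi\sim N(0,I_d)$, then

$$
e^{-|h|^2/(2\rho^2)}\cosh(a'h)=e^{\rho^2|a|^2/2}\,\mathrm E\big\{\cos(\rho a'\xi)\,e^{\mathrm i\xi'h/\rho}\big\}.
$$

Thus $G_s^{[a]}=e^{\rho_s^2|a|^2/2}\,\mathrm E\{\cos(\rho_sa'\xi)vv^*\}$, where $v_i=w_{si}e^{\mathrm i\xi'x_i/\rho_s}$ and $|v|^2=\operatorname{tr}G_s$. The cosine can be negative only if $|\rho_sa'\xi|>\pi/2$, which has probability at most $2\exp\{-\pi^2/(8\rho_s^2|a|^2)\}$. Therefore, for $\rho_s|a|\le1$,

$$
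G_s^{[a]}\succeq-4\exp\{-(\rho_s|a|)^{-2}\}(\operatorname{tr}G_s)I. \tag{5}
$$

Summing (5) over $s$ and applying (4) proves the following.

**Proposition 1.** *Suppose $\Sigma$ is given by* (3), *with $\Sigma_{ii}\le1$, $D\succeq\delta I$ for some $\delta>0$, and $\rho_s\le r$ for all $s$. Then, for any sites,*

$$
|(\Sigma^{-1})_{ik}|\le\frac2\delta\exp\bigg\{-\frac{|x_i-x_k|}{r\sqrt{\log(8n/\delta)}}\bigg\}.
$$

For a general banded positive definite matrix, the inverse decays over a distance proportional to the square root of the condition number (Demko et al., 1984). Proposition 1 replaces the condition number by a logarithm. Short range alone would not be enough. The tridiagonal correlation matrix with off-diagonal entries $\frac12$ has smallest eigenvalue of order $n^{-2}$, yet the absolute entries of its inverse fall off only linearly along each row.

We now describe the algorithm. Suppose $\Sigma\succeq\lambda I$, where $D=0$ is allowed, and set

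$$
N=\max\{N_0,\ 4nS/(\lambda\epsilon)\},\qquad L=\log N,
$$

with $N_0$ a sufficiently large constant depending only on $d$.

First replace each term by a discrete process convolution (Higdon, 1998). The *knots* for term $s$ are the points $z$ of the lattice $(\rho_s/\sqrt L)\mathbb Z^d$ that lie within $3\rho_s\sqrt L$ of some site. Let $\Psi_s$ have one column for each knot, with $i$th entry

$$
w_{si}\Big(\frac{2}{\pi L}\Big)^{d/4}\exp\Big(-\frac{|x_i-z|^2}{\rho_s^2}\Big)\,1\{|x_i-z|\le3\rho_s\sqrt L\}. \tag{6}
$$

Next put $\gamma=80d$ and group the terms according to which interval $(\gamma^{m-1},\gamma^m]$, $m\in\mathbb Z$, contains $\rho_s$. Call the nonempty groups *levels*, and let $r_1<\cdots<r_J$ be their upper endpoints. Let $\Phi_j$ collect the columns of all the $\Psi_s$ in level $j$.

At level $j$, divide space into cubes of side $b_j=80L^{3/2}r_j$. For a column $f$ of $\Phi_j$ with knot $z_f$, define its *block* $\mathcal B(f)$ to be the set of columns of $\Phi_j$ whose knots lie in the cube containing $z_f$ or in one of the $3^d-1$ adjacent cubes. Write $M[\mathcal B]$ for the principal submatrix of $M$ on $\mathcal B$.

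Start from $\Omega_0=(D+I/N)^{-1}$ and $\ell_0=\log|D+I/N|$. For $j=1,\ldots,J$:

1. Compute $U_j=\Omega_{j-1}\Phi_j$ and $M_j=I+\Phi_j'U_j$.
2. For each $f$, take column $f$ of $M_j[\mathcal B(f)]^{-1}$ and extend it by zeros. Let $C_j$ be the symmetric part of the matrix with these columns.
3. Set

$$
\Omega_j=\Omega_{j-1}-U_jC_jU_j',\qquad
\ell_j=\ell_{j-1}+\sum_f\big(\log M_j[\mathcal B(f)]\big)_{ff}. \tag{7}
$$

Each entry of a matrix logarithm in (7) is computed to within $N^{-4}$. The matrix $\Omega_j$ is never formed; only $\Omega_0$ and the sparse factors are stored. If each block contained all the columns, (7) would be the Woodbury formula and the matrix determinant lemma.

**Proposition 2.** *Suppose $\Sigma$ is given by* (3), *with $\Sigma_{ii}\le1$ and $\Sigma\succeq\lambda I$. Then $(\Omega_J,\ell_J)$ is an $\epsilon$-accurate pair for $\Sigma$. Computing it, together with the diagonal of $\Omega_J$, takes $O(nS^3L^{5d+2})$ operations. Its storage, and the cost of multiplying a vector by $\Omega_J$, are $O(nS^2L^{3d})$. The constants depend only on $d$.*

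The proof is in the Appendix. Its main concern is that errors could be amplified from one level to the next, because the matrices $M_j$ may be badly conditioned. To prevent this, the error at each level is expressed as a small, exponentially decaying change in the covariance matrix. The changed matrix still satisfies the hypothesis of (4) at all coarser levels, so the errors only add.

## 3. Matérn and other covariance functions

Let $\mathcal M_\nu(h)=2^{1-\nu}h^\nu\mathcal K_\nu(h)/\Gamma(\nu)$ be the Matérn correlation function. A standard integral for the Bessel function $\mathcal K_\nu$ gives

$$
\mathcal M_\nu(\kappa h)=\int_0^\infty m_{\kappa,\nu}(u)\,e^{-h^2/(4u)}\frac{du}u,\qquad
m_{\kappa,\nu}(u)=\frac{(\kappa^2u)^\nu e^{-\kappa^2u}}{\Gamma(\nu)}. \tag{8}
$$

Since the weights in (3) are arbitrary, each site can have its own standard deviation $\sigma_i$, inverse range $\kappa_i$, smoothness $\nu_i$ and nugget variance $\tau_i\ge0$. Define

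$$
\Sigma_{ik}=\tau_i1\{i=k\}+\sigma_i\sigma_k\int_0^\infty\{m_{\kappa_i,\nu_i}(u)\,m_{\kappa_k,\nu_k}(u)\}^{1/2}e^{-|x_i-x_k|^2/(4u)}\frac{du}u. \tag{9}
$$

The square root in (9) equals $c_{ik}m_{\kappa_{ik},\nu_{ik}}(u)$, where $\kappa_{ik}^2=(\kappa_i^2+\kappa_k^2)/2$, $\nu_{ik}=(\nu_i+\nu_k)/2$ and $c_{ik}\le1$ by the Cauchy–Schwarz inequality. Models of this type appear in Stein (2005) and, for multivariate processes, Apanasovich et al. (2012). Constant parameters give the usual Matérn model with a nugget.

**Proposition 3.** *Suppose $\Sigma$ is given by* (9), *with $\Sigma_{ii}\le1$, $\Sigma\succeq\lambda I$, $0<\nu_0\le\nu_i\le\nu_1$ and $0<\kappa_0\le\kappa_i\le\kappa_1$. Put*

$$
L=1+\log\frac{n\kappa_1}{\kappa_0\lambda\epsilon}.
$$

*An $\epsilon$-accurate pair $(\Omega,\ell)$ and the diagonal of $\Omega$ can be computed in $O(nL^{5d+8})$ operations. Multiplying a vector by $\Omega$ then takes $O(nL^{3d+4})$ operations. The constants depend only on $d$, $\nu_0$ and $\nu_1$.*

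*One may take $\lambda=\min_i\tau_i$ if this is positive. If the sites are at least $q>0$ apart and all $\sigma_i>0$, one may take*

$$
\lambda=c\,\min_i\sigma_i^2\,\min\Big\{1,\frac{\kappa_0^2q^2}{\log(2n)}\Big\}^{\nu_1}, \tag{10}
$$

*where $c>0$ depends only on $\nu_1$.*

For a fixed Matérn model with no nugget, $L=O\{\log(n/\epsilon)\}$ as soon as $q$ is at least some power of $1/n$. For example, independent sites from any bounded density have $q\ge n^{-3/d}$ with probability $1-O(1/n)$. With a nugget $Bn^{-\beta}$, $B>0$, $\beta\ge0$, as in Stein (2014), the same bound on $L$ holds for every configuration of sites.

The Matérn form is not essential. By Schoenberg (1938), a continuous function $K$ is an isotropic covariance function in every dimension if and only if

$$
K(h)=\int_{[0,\infty)}e^{-vh^2}\,F(dv) \tag{11}
$$

for a finite positive measure $F$. This class contains the squared exponential, powered exponential, rational quadratic and generalized Cauchy models, and it is closed under sums and products.

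**Proposition 4.** *Suppose $\Sigma_{ik}=\tau_i1\{i=k\}+K(|x_i-x_k|)$, with $K$ as in* (11), *$\tau_i\ge0$, $\Sigma_{ii}\le1$ and $\Sigma\succeq\lambda I$. Suppose all nonzero distances between sites lie in $[q,\Delta]$, and put $L=1+\log\{n\Delta/(q\lambda\epsilon)\}$. There is a quadrature rule with $O(L^2)$ nodes, depending only on $F,q,\Delta,n,\lambda$ and $\epsilon$, given which an $\epsilon$-accurate pair can be computed in $O(nL^{5d+8})$ operations. The constants depend only on $d$.*

Prediction requires no new algorithm. Suppose that $\boldsymbol Z$ and a vector $\boldsymbol Y$ of at most $n$ unobserved values have mean zero and a joint covariance matrix of the form (9). Assume all variances are at most 1 and $\operatorname{var}(\boldsymbol Z)\succeq\lambda I$. Let $W\boldsymbol Z$ be the kriging predictor of $\boldsymbol Y$ and $V$ its error covariance matrix, so that $\|W\|\le n/\lambda$ and $\|V\|\le n$.

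Give each component of $\boldsymbol Y$ an additional nugget $R=2n^2/(\lambda\epsilon)$. The inverse of the resulting joint covariance matrix has norm at most $\lambda^{-1}+(1+n/\lambda)^2$, and its second block row is

$$
(P_1,P_2)=(V+RI)^{-1}(-W,\ I).
$$

It follows that $\|RP_1+W\|\le\|V\|\|W\|/R\le\epsilon/2$ and $\|RI-R^2P_2-V\|\le\|V\|^2/R\le\epsilon/2$. After rescaling, Proposition 3 approximates the joint inverse to within $\epsilon/(2R^2)$ in norm, with $L$ increased by only a constant factor. This proves the next result.

**Proposition 5.** *In this setting, with the parameter bounds and $L$ of Proposition* 3, *the vector of kriging predictors can be computed to within $\epsilon|\boldsymbol Z|$, and every kriging variance to within $\epsilon$, in $O(nL^{5d+8})$ operations in total.*

## 4. Summary statistics and Bayesian inference

Now let $\boldsymbol Z\sim N(X\boldsymbol\beta,\sigma^2\Sigma_\theta)$, where

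$$
(\Sigma_\theta)_{ik}=\mathcal M_\nu(\kappa|x_i-x_k|)+\tau1\{i=k\},
$$

$$
\theta=(\kappa,\nu,\tau)\in\Theta=[\kappa_0,\kappa_1]\times[\nu_0,\nu_1]\times[\tau_0,\tau_1].
$$

Here $\kappa_0,\nu_0>0$ and $\tau_0\ge0$, while $\boldsymbol\beta\in\mathbb R^p$ and $\sigma^2>0$ are unrestricted. Assume $\Sigma_\theta\succeq\lambda I$ on $\Theta$; Proposition 3 supplies such a $\lambda$ if $\tau_0>0$ or the sites are distinct. Write $\psi=(\boldsymbol\beta,\sigma^2,\theta)$ and let $f_\psi$ be the density of $\boldsymbol Z$.

We compute accurate pairs $(\Omega^{(k)},\ell^{(k)})$ at $K$ values of $\theta$ chosen without reference to $\boldsymbol Z$, and interpolate between them. With interpolation weights $c_k(\theta)$, define $\hat f_\psi$ by

$$
-2\log\hat f_\psi(\boldsymbol Z)=n\log(2\pi\sigma^2)+\sum_{k=1}^Kc_k(\theta)\Big\{\ell^{(k)}+\sigma^{-2}(\boldsymbol Z-X\boldsymbol\beta)'\Omega^{(k)}(\boldsymbol Z-X\boldsymbol\beta)\Big\}. \tag{12}
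$$

The data enter (12) only through the $K(p+1)$ quadratic and linear statistics

$$
\boldsymbol T=\big(\boldsymbol Z'\Omega^{(k)}\boldsymbol Z,\ X'\Omega^{(k)}\boldsymbol Z\big)_{k=1}^K.
$$

For a prior $\Pi$, let $\hat\Pi_{\boldsymbol T}$ be the distribution proportional to $\hat f_\psi(\boldsymbol Z)\Pi(d\psi)$. Write TV for total variation distance.

**Proposition 6.** *Under these assumptions, put*

$$
L=1+\log\frac{n(1+\tau_1)\kappa_1}{\kappa_0\lambda\epsilon}.
$$

*The nodes and weights can be chosen with $K=O(L^8)$ so that the following hold, with constants depending only on $d$, $\nu_0$ and $\nu_1$.*

(a) *Computing $\boldsymbol T$ and all the $\ell^{(k)}$ and $X'\Omega^{(k)}X$ takes $O\{(p+1)^2nL^{5d+16}\}$ operations. Each subsequent evaluation of* (12) *takes $O\{(p+1)^2L^8\}$ operations.*

(b) *For every dataset and every $\psi$, with $Q=\sigma^{-2}(\boldsymbol Z-X\boldsymbol\beta)'\Sigma_\theta^{-1}(\boldsymbol Z-X\boldsymbol\beta)$,*

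$$
|\log\hat f_\psi(\boldsymbol Z)-\log f_\psi(\boldsymbol Z)|\le\frac{\epsilon(1+Q)}{8n}.
$$

(c) *For every proper prior $\Pi$, with expectations taken under the prior predictive distribution,*

$$
\mathrm E\,\mathrm{TV}\{\hat\Pi_{\boldsymbol T},\Pi(\cdot\mid\boldsymbol Z)\}\le\epsilon,\qquad
\mathrm E\,\mathrm{TV}\{\Pi(\cdot\mid\boldsymbol T),\Pi(\cdot\mid\boldsymbol Z)\}\le2\epsilon.
$$

The proof is in the Appendix. Polynomial approximation has been used to obtain approximately sufficient statistics for generalized linear models (Huggins et al., 2017). What makes it work here is that $\Sigma_\theta^{-1}$ is analytic in a complex neighborhood of width of order $1/L$, in suitable coordinates, for any sites.

Part (a) extends to the full Matérn model the advantage that Stein (2014) attributed to low rank models: the data are processed only once. The second bound in (c) says that $\boldsymbol T$ is nearly sufficient, as required of a summary for approximate Bayesian computation. The first says that the posterior can be obtained from (12) without simulating data at all.

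Unlike corrections of approximate posteriors based on asymptotic normality (Shaby and Ruppert, 2012), these bounds hold for every $n$ and assume nothing about the shape of the posterior. They therefore cover the range parameter, which cannot be estimated consistently on a fixed domain when $d\le3$ (Zhang, 2004), and a nugget on the boundary of its parameter space.

## 5. Discussion

These results are consistent with the lower bounds of Stein (2014), since the total number of basis functions here may exceed $n$. What remains small is the number of basis functions of a given scale within a block of that scale. The blocks are not assumed to be independent. They are used only to invert the matrices $M_j$, and dependence over longer distances is carried by later levels.

Because the sites are arbitrary, several other models are covered without further work. The model that Stein fitted to total column ozone, an exponential covariance in chordal distance plus a nugget, is the case $\nu=\frac12$, $d=3$, with sites on a sphere. His nonstationary example is (9) with varying $\sigma_i$. Geometric anisotropy and spatial deformations (Sampson and Guttorp, 1992) merely move the sites, so Propositions 3–5 apply for each given transformation, with $\lambda$ referring to the transformed sites.

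The results have limits. In the plane, the power of $L$ in Proposition 3 is 18, compared with 4 in the more restricted setting of Schäfer et al. (2021). The constants were chosen to simplify the proof, and rounding error has not been analyzed. Whether the recursion (7) is competitive with much smaller blocks is a question for numerical study. For a squared exponential covariance with no nugget, $\log(1/\lambda)$ can grow like a power of $n$, and the bound is then no longer nearly linear. Compactly supported and oscillating isotropic covariance functions lie outside (11). Finally, we do not claim that the dimension of $\boldsymbol T$ is the smallest possible.

## Appendix. Proofs

**Proof of Proposition 2.** All inequalities below hold for $N\ge N_0(d)$. The total number of columns is at most $nS(6L+1)^d\le N^2$, and every entry (6) is at most 1 in absolute value.

Each row and column of the matrices below has a location, which is a site or a knot. Define

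$$
\|A\|_\alpha=\max_i\sum_k|A_{ik}|e^{\alpha\operatorname{dist}(i,k)}.
$$

This norm is nondecreasing in $\alpha$ and, by the triangle inequality, submultiplicative. If $A$ is symmetric and indexed by sites, then $\|A^{[a]}\|\le\|A\|_\alpha$ for $|a|\le\alpha$. Put $\alpha_j=1/(2r_j\sqrt L)$, so that $\alpha_{j+1}\le\alpha_j/\gamma$ and $e^{-\alpha_jb_j}=N^{-40}$.

*Error of the basis functions.* Fix $s$ and two sites $x_i,x_k$. Write $\rho=\rho_s$, $h=|x_i-x_k|$ and $\bar x=(x_i+x_k)/2$. Then

$$
|x_i-z|^2+|x_k-z|^2=\tfrac12h^2+2|z-\bar x|^2. \tag{13}
$$

By Poisson summation,

$$
\Big(\frac2{\pi L}\Big)^{d/2}\sum_{z\in(\rho/\sqrt L)\mathbb Z^d}e^{-2|z-\bar x|^2/\rho^2}=1+O(N^{-\pi^2/2})
$$

uniformly in $\bar x$. Without the truncation in (6), $(\Psi_s\Psi_s')_{ik}$ would therefore equal $(G_s)_{ik}$ up to this relative error.

For a lattice point omitted by the truncation, (13) exceeds $9L\rho^2$, so its exponential factor is at most $N^{-9/2}e^{-h^2/(4\rho^2)}e^{-|z-\bar x|^2/\rho^2}$. The lattice sum of the last factor is $O(L^{d/2})$. Combining the two errors gives

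$$
|(\Psi_s\Psi_s'-G_s)_{ik}|\le N^{-4}|w_{si}w_{sk}|\,e^{-h^2/(4\rho^2)}.
$$

If $\rho\le r_j$, then $e^{-h^2/(4\rho^2)}\le e^{\alpha_j^2\rho^2}e^{-\alpha_jh}\le2e^{-\alpha_jh}$. Hence, for any $c_s\in[0,1]$, with sums over the terms in levels $1,\ldots,j$,

$$
\Big\|\sum c_s(\Psi_s\Psi_s'-G_s)\Big\|_{\alpha_j}\le2N^{-3},\qquad
\Big\|\sum c_sG_s\Big\|_{\alpha_j}\le2n. \tag{14}
$$

Also, (5) gives

$$
\Big(\sum c_sG_s\Big)^{[a]}\succeq-4N^{-3}I\quad\text{for }|a|\le\alpha_j. \tag{15}
$$

*The induction.* We show that $\Omega_j$ is invertible and

$$
\Omega_j^{-1}=D+\frac IN+\sum_{m=1}^j(\Phi_m\Phi_m'+E_m),\qquad \|E_m\|_{\alpha_m/\gamma}\le N^{-4}, \tag{16}
$$

with each $E_m$ symmetric. This holds for $j=0$. Assume it for $j-1$, and drop the subscript $j$ from $\Phi,U,C,\alpha$ and $b$. For $0\le t\le1$, define

$$
B(t)=\Omega_{j-1}^{-1}+t\Phi\Phi',\qquad M(t)=I+t\Phi'\Omega_{j-1}\Phi,
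$$

so that $M(1)=M_j$.

The earlier errors satisfy $\sum_{m<j}\|E_m\|_\alpha\le SN^{-4}\le N^{-3}$. Together with (14) and (15), this gives

$$
B(t)^{[a]}\succeq(N^{-1}-7N^{-3})I\succeq\frac I{2N}\quad\text{for }|a|\le\alpha.
$$

In particular, $B(t)\succeq I/(2N)$. By (4),

$$
|\{B(t)^{-1}\}_{ik}|\le2Ne^{-\alpha|x_i-x_k|}. \tag{17}
$$

Since $\|\Phi\|^2\le\operatorname{tr}\Phi\Phi'\le2n$, we also have $I\preceq M(t)\preceq N^3I$. Thus the inverses and logarithms in the algorithm exist.

The Woodbury formula gives $M(t)^{-1}=I-t\Phi'B(t)^{-1}\Phi$. Each column of $\Phi$ vanishes at sites farther than $3r_j\sqrt L=3/(2\alpha)$ from its knot. For columns $f\ne g$, (17) therefore implies

$$
|\{M(t)^{-1}\}_{fg}|\le2e^3tn^2Ne^{-\alpha|z_f-z_g|}\le tN^4e^{-\alpha|z_f-z_g|}. \tag{18}
$$

*Error from using blocks.* Fix $f$, and let $e_f$ be the corresponding coordinate vector. Put $v=M(t)^{-1}e_f$, and let $\hat v$ be $M(t)[\mathcal B(f)]^{-1}e_f$ extended by zeros. In the inner product defined by $M(t)$, $\hat v$ is the orthogonal projection of $v$ onto the vectors supported on $\mathcal B(f)$. It is therefore at least as close to $v$ as the restriction of $v$ to $\mathcal B(f)$ is. Knots outside the block are at least $b$ from $z_f$, so (18) yields

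$$
v_f-\hat v_f=(v-\hat v)'M(t)(v-\hat v)\le N^3\cdot N^2\,(tN^4N^{-40})^2=t^2N^{-67}. \tag{19}
$$

The equality uses $e_f=M(t)v$ and orthogonality.

Take $t=1$. Since $M(1)\succeq I$, (19) shows that every entry of $C-M(1)^{-1}$ is at most $N^{-33}$ in absolute value. Let $\alpha'=\alpha/\gamma$. If $|z_f-z_g|\le2\sqrt d\,b$, then $e^{\alpha'|z_f-z_g|}\le N$. Otherwise $C_{fg}=0$, and (18) bounds the weighted entry by $N^4e^{-\alpha|z_f-z_g|/2}\le N^{-36}$. Summing over at most $N^2$ columns gives

$$
\|C-M(1)^{-1}\|_{\alpha'}\le N^{-30}.
$$

By the Woodbury formula again,

$$
F:=\Omega_j-B(1)^{-1}=B(0)^{-1}\Phi\{M(1)^{-1}-C\}\Phi'B(0)^{-1}.
$$

Each of $\Phi$, $\Phi'$, $B(0)^{-1}$ and $B(1)$ has $\|\cdot\|_{\alpha'}$ norm at most $N^3$, by (6), (17), (14) and the induction hypothesis. Hence $\|F\|_{\alpha'}\le N^{-18}$. A Neumann series now shows that $\Omega_j=B(1)^{-1}\{I+B(1)F\}$ is invertible, and that $E_j=\Omega_j^{-1}-B(1)$ satisfies

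$$
\|E_j\|_{\alpha'}\le2\|B(1)\|_{\alpha'}^2\|F\|_{\alpha'}\le2N^{-12}\le N^{-4}.
$$

This completes the proof of (16).

*Accuracy of the pair.* By (14) and (16), $\|\Omega_J^{-1}-\Sigma-I/N\|\le3N^{-3}$. Therefore

$$
\Sigma\preceq\Omega_J^{-1}\preceq\Sigma+\frac2NI\preceq\Big(1+\frac\epsilon{2n}\Big)\Sigma. \tag{20}
$$

This gives the first part of (2), and shows that $\log|\Omega_J^{-1}|$ is within $\epsilon/2$ of $\log|\Sigma|$.

At level $j$, the determinant lemma gives $\log|B(1)|=\log|\Omega_{j-1}^{-1}|+\operatorname{tr}\log M(1)$. Since $\|B(1)^{-1}\|\|E_j\|\le2N^{-3}$, the numbers $\log|\Omega_j^{-1}|$ and $\log|B(1)|$ differ by at most $4nN^{-3}$. The identity

$$
\log M(1)=\int_0^1\{I-M(t)^{-1}\}\frac{dt}t
$$

also holds with $M(t)$ replaced throughout by $M(t)[\mathcal B(f)]$. By (19), the $(f,f)$ entries of the two logarithms differ by at most $N^{-67}$. Summing over levels and columns,

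$$
\big|\ell_J-\log|\Omega_J^{-1}|\big|\le4nSN^{-3}+N^2(N^{-67}+N^{-4})\le3N^{-2}\le\epsilon/2.
$$

Thus (2) holds.

*Cost.* We claim that entries of $\Omega_j$ vanish beyond distance $3\sqrt d\,b_j$. If this holds at level $j-1$, with $b_0=0$, then entries of $U_j$ vanish beyond $3\sqrt d\,b_{j-1}+3r_j\sqrt L\le\frac12\sqrt d\,b_j$. Entries of $C_j$ vanish beyond $2\sqrt d\,b_j$, and the claim follows from (7).

Let $S_j$ be the number of terms in level $j$. This level has $O(nS_jL^d)$ columns. Its lattices have spacing at least $r_j/(\gamma\sqrt L)$, so a ball of radius $O(b_j)$ contains $O(S_jL^{2d})$ of its knots. Hence $U_j$ and $C_j$ have $O(nS_j^2L^{3d})$ nonzero entries. This proves the bounds for storage and multiplication.

Step 1 is carried out as

$$
U_j=\Omega_0\Phi_j-\sum_{m<j}U_m\{C_m(U_m'\Phi_j)\}.
$$

In each product here, and in $\Phi_j'U_j$, the right factor has columns in level $j$ and vanishes beyond distance $O(b_j)$. It therefore has $O(S_jL^{2d})$ nonzero entries per row. The products cost $O(\sum_{m\le j}nS_m^2S_jL^{5d})$ at level $j$, and $O(nS^3L^{5d})$ in all. Locating entries by sorting adds at most a factor $O(L)$. The diagonal of $\Omega_J$ costs $O(n\sum_jS_j^2L^{4d})$.

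Columns with knots in the same cube share a block, and each column belongs to at most $3^d$ such blocks. The sum of the cubed block sizes at level $j$ is therefore $O(nS_j^3L^{5d})$, which bounds the cost of step 2.

For the logarithm on one block, write $A_m=M(2^{-m})[\mathcal B]$. These matrices commute, and

$$
\log A_0=\sum_{m=0}^{k-1}\log(A_mA_{m+1}^{-1})+\log A_k,\qquad \|\log A_k\|\le2^{-k}N^3.
$$

Each $P=A_mA_{m+1}^{-1}$ has eigenvalues in $[1,2]$, so $\log P=\sum_{i\ge1}(I-P^{-1})^i/i$ converges at rate $2^{-i}$. Taking $k=O(L)$ and $O(L)$ terms of each series gives accuracy $N^{-4}$ with $O(L^2)$ matrix operations per block. The total cost is $O(nS^3L^{5d+2})$. $\square$

**Proof of Proposition 3.** It suffices to construct a matrix $\tilde\Sigma$ of the form (3), with $S=O(L^2)$, whose entries are within $\eta=\lambda\epsilon/(8n^2)$ of those of $\Sigma$. Indeed, $\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|\le\epsilon/(8n)$, so an $(\epsilon/2)$-accurate pair for $\tilde\Sigma$ is $\epsilon$-accurate for $\Sigma$. Such a pair is obtained by applying Proposition 2 to $\tilde\Sigma/2$ and rescaling.

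We use the following bound (Trefethen and Weideman, 2014, Theorem 5.1). Suppose $g$ is analytic in $|\operatorname{Im}v|<a$, tends uniformly to zero at infinity there, and satisfies $\int|g(v+\mathrm iy)|\,dv\le B$ for $|y|<a$. Then

$$
\Big|\delta\sum_{s\in\mathbb Z}g(s\delta)-\int g(v)\,dv\Big|\le\frac{2B}{e^{2\pi a/\delta}-1}.
$$

Substitute $u=e^v$ in (9). For $|y|<\pi/3$ we have $\operatorname{Re}e^{v+\mathrm iy}\ge e^v/2$, and the factor involving $|x_i-x_k|$ has modulus at most 1. Since $c_{ik}\le1$, the bound applies to every entry with $a=\pi/3$ and $B=2^{\nu_1}$. A step $\delta$ equal to a small multiple of $1/L$ gives error at most $\eta/2$.

Retain only the nodes $u_s=e^{s\delta}$ with $\kappa_1^2u_s\ge e^{-AL}$ and $\kappa_0^2u_s\le AL$. By (8), the others contribute $O(e^{-\nu_0AL}+e^{-AL/2})$ to each entry, which is at most $\eta/2$ for a large constant $A$. There remain $O(L^2)$ nodes. The resulting matrix has the form (3), with

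$$
D=\operatorname{diag}(\tau_i),\qquad \rho_s^2=2u_s,\qquad w_{si}=\sigma_i\{\delta\,m_{\kappa_i,\nu_i}(u_s)\}^{1/2}.
$$

The bound $\Sigma\succeq(\min_i\tau_i)I$ is immediate. For (10), let $H_u$ be the positive semidefinite matrix with entries $e^{-|x_i-x_k|^2/(4u)}$. If $u\le u_0=q^2/\{4\log(2n)\}$, its off-diagonal entries are at most $1/(2n)$, so $H_u\succeq I/2$. Thus $\Sigma$ dominates the diagonal matrix with entries

$$
\frac{\sigma_i^2}2\int_0^{u_0}m_{\kappa_i,\nu_i}(u)\frac{du}u\ \ge\ \frac{\sigma_i^2\min(1,\kappa_i^2u_0)^{\nu_i}}{2e\,\Gamma(\nu_i+1)},
$$

which proves (10). $\square$

**Proof of Proposition 4.** Take $\eta$ as in the previous proof, and note that $F$ has mass at most 1. Move all mass below $v_0=\eta/(4\Delta^2)$ to $v_0$, and all mass above $v_1=q^{-2}\log(4/\eta)$ to $v_1$. This changes $K(h)$ by at most $\eta/2$ for $h\in\{0\}\cup[q,\Delta]$.

Partition $[v_0,v_1]$ into $O(L)$ intervals, each contained in an interval $[c,2c]$. The function $v\mapsto e^{-vh^2}$ is bounded by 1 on the complex disc of center and radius $3c/2$. Its Taylor polynomial of degree $2k-1$ therefore has error $O(9^{-k})$ on $[c,2c]$, uniformly in $h$.

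On each interval, replace the measure by its $k$-point Gauss rule, or leave it unchanged if it has at most $k$ support points. The rule has positive weights and nodes in $[c,2c]$, and it is exact for polynomials of degree $2k-1$. Taking $k=O(L)$ makes the total additional error at most $\eta/2$. We obtain a matrix of the form (3) with $S=O(L^2)$, and conclude as before. $\square$

**Proof of Proposition 6.** Let $\eta=\epsilon/\{4n(n+\tau_1)\}$. We construct nodes and weights such that, for all $\theta\in\Theta$,

$$
\Big\|\sum_kc_k(\theta)\Omega^{(k)}-\Sigma_\theta^{-1}\Big\|\le\eta,\qquad
\Big|\sum_kc_k(\theta)\ell^{(k)}-\log|\Sigma_\theta|\Big|\le\eta. \tag{21}
$$

Replacing $\tau$ by $\max\{\tau,\eta\lambda^2/(3n)\}$ changes both the inverse and the log determinant by at most $\eta/3$, and it preserves $\Sigma_\theta\succeq\lambda I$. We may therefore work in the coordinates $(\log\kappa,\nu,\log\tau)$, on a box with sides $O(L)$, $O(1)$ and $O(L)$.

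*Analytic continuation.* Fix a point $\theta_*$ of this box. Let $\theta$ be complex, with each coordinate within $c/L$ of that of $\theta_*$, where $c$ is a small constant. With $H_u$ as above,

$$
\Sigma_\theta=\tau I+\int_0^\infty m_{\kappa,\nu}(u)H_u\frac{du}u.
$$

Put $y=\kappa_*^2u$ and $\zeta=\log\kappa-\log\kappa_*$. Uniformly for small $c$, $|m_{\kappa,\nu}(u)|$ is $O(y^{\nu_0/2})$ for $y\le1$ and $O(e^{-y/2})$ for $y\ge1$. Since $\|H_u\|\le n$, there is a constant $A$ such that the part of the integral with $y\notin[e^{-AL},AL]$ has norm at most $\lambda/8$, both at $\theta$ and at $\theta_*$.

For the remaining $y$,

$$
\frac{m_{\kappa,\nu}(u)}{m_{\kappa_*,\nu_*}(u)}=\frac{\Gamma(\nu_*)}{\Gamma(\nu)}\exp\big\{(\nu-\nu_*)\log y+2\nu\zeta-y(e^{2\zeta}-1)\big\}.
$$

Choose $c$ small enough that this ratio and $\tau/\tau_*$ are both within $\frac14$ of 1.

If the matrices $P_u$ are positive semidefinite with $\int P_u\preceq I$, and $g$ is a complex function, the Cauchy–Schwarz inequality gives $\|\int g(u)P_u\|\le\sup|g|$. Apply this to the retained part of the integral and the nugget, standardized by $\Sigma_{\theta_*}^{-1/2}$. Adding the two tails gives

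$$
\big\|\Sigma_{\theta_*}^{-1/2}(\Sigma_\theta-\Sigma_{\theta_*})\Sigma_{\theta_*}^{-1/2}\big\|\le\tfrac14+\tfrac14=\tfrac12.
$$

Thus, on this polydisc, $\Sigma_\theta^{-1}$ is analytic with norm at most $2/\lambda$. Likewise, $\log|\Sigma_\theta|-\log|\Sigma_{\theta_*}|$ has an analytic continuation bounded by $n$.

*Interpolation.* Divide the parameter box into $O(L^5)$ boxes with sides at most $c/L$. On each, Cauchy's estimates show that the Taylor polynomials of degree $m$ in each variable approximate the inverse and the log determinant with error $O\{(n+\lambda^{-1})2^{-m}\}$.

Tensor product interpolation at Chebyshev points reproduces these polynomials, and the absolute values of its weights sum to $O(m^3)$. (A coordinate that is constant needs only one node.) Some $m=O(L)$ therefore gives interpolation error at most $\eta/3$, with $K=O(L^8)$ nodes in all.

At each node, apply Proposition 3 to $\Sigma_\theta/(1+\tau)$ and rescale. An accuracy of $e^{-O(L)}$ makes the further error in the interpolants at most $\eta/3$. This proves (21), and the operation counts in (a) follow from Proposition 3.

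Since $\|\Sigma_\theta\|\le n+\tau_1$, (21) shows that (12) differs from $-2\log f_\psi(\boldsymbol Z)$ by at most $\eta\{1+(n+\tau_1)Q\}\le\epsilon(1+Q)/(4n)$. This is (b).

*Posterior distributions.* Put $\delta=\epsilon/(8n)$. Under $f_\psi$, $Q$ has a $\chi_n^2$ distribution, so (b) gives

$$
\int|\hat f_\psi-f_\psi|\le e^\delta(1-2\delta)^{-n/2}-1\le e^{3n\delta}-1\le\epsilon \tag{22}
$$

for every $\psi$. Let $g=\int f_\psi\,d\Pi$ and $\hat g=\int\hat f_\psi\,d\Pi$, which are positive and finite almost everywhere. At any such data value,

$$
\begin{aligned}
2g\,\mathrm{TV}\{\hat\Pi_{\boldsymbol T},\Pi(\cdot\mid\boldsymbol Z)\}
&=\int\Big|f_\psi-\frac g{\hat g}\hat f_\psi\Big|\,d\Pi\\
&\le\int|f_\psi-\hat f_\psi|\,d\Pi+|\hat g-g|
\le2\int|f_\psi-\hat f_\psi|\,d\Pi.
\end{aligned}
$$

Integrating over the data and using (22) proves the first bound in (c).

Finally, $\Pi(\cdot\mid\boldsymbol T)=\mathrm E\{\Pi(\cdot\mid\boldsymbol Z)\mid\boldsymbol T\}$, and $\hat\Pi_{\boldsymbol T}$ is a function of $\boldsymbol T$. Convexity of total variation gives $\mathrm E\,\mathrm{TV}\{\Pi(\cdot\mid\boldsymbol T),\hat\Pi_{\boldsymbol T}\}\le\epsilon$. The second bound follows from the triangle inequality. $\square$
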